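\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ab}{\mathbf A}
\newcommand{\Eb}{\mathbf E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\hv}{\widehat\vartheta}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}

\title{Volume estimation in intersection stable classes\\ without the wrapping hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

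\begin{abstract}
We estimate the volume of a set $A\subseteq[0,1]^d$ from points distributed uniformly over it, when $A$ lies in a known class closed under finite intersections. Estimators based on the wrapping hull can fail for such a class, because the hull can have volume zero. We show that intersection stability nevertheless yields fast rates. In the Poisson model with known intensity $\lambda$, if the set can be estimated in measure at rate $\lambda^{-\alpha}$, then its volume can be estimated at rate $(\log\lambda/\lambda)^{(1+\alpha)/2}$. For $n$ independent points, if the class has metric entropy $O(\eps^{-\gamma})$, $\gamma>0$, and the volume is bounded away from zero, the minimax mean squared error is $O(n^{-(2+\gamma)/(1+\gamma)}\log n)$. For every $\gamma$ there is a class for which this order, including the logarithm, is exact. Without intersection stability the error can be of order $n^{-2/(1+\gamma)}$. As applications we find, up to logarithms, the minimax rates for orthoconvex sets and for sets with a superharmonic frontier.
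\end{abstract}

\section{Introduction}

The rate at which the support of a uniform distribution can be recovered is governed by metric entropy. If a class of sets can be covered by $\exp(O(\eps^{-\gamma}))$ balls of radius $\eps$ in the symmetric difference metric, then its members of non-negligible volume can be estimated from $n$ points at rate $n^{-1/(1+\gamma)}$. This follows from the general theory of \citet{LeCam} and \citet{Birge}; see \citet{KT} and \citet{MT} for the theory specific to sets.

The volume has been treated one geometric model at a time. For smooth boundaries and for convex sets, \citet{KT} and \citet{Gayraud} found that the volume of an optimal set estimator is far from optimal. An unbiased estimator with minimal variance was obtained for convex sets by \citet{BR} and for H\"older and monotone frontiers by \citet{RS}. Sets satisfying a two-sided rolling ball condition were treated by \citet{APR}. In these models the optimal mean squared error for the volume is, in order of magnitude, the error for the set divided by $n$.

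\citet{Baldin} proposed that a single axiom should replace the geometry: the class is stable under intersections. His estimator is built from the \emph{wrapping hull} $\widehat A$, the smallest member of the class containing the sample. With $n_\circ$ the number of points in its interior, the estimator is
\begin{equation}\label{eq:hull}
\frac{n+1}{n_\circ+1}\,|\widehat A|.
\end{equation}
Its risk is expressed through the missing volume $|A\setminus\widehat A|$. The axiom gives no control of this quantity, even when the set itself is easy to estimate. So the question remains whether intersection stability alone leads to fast rates for the volume. We show that it does, and that under a polynomial entropy bound the price of this generality is exactly one logarithm.

\subsection{Main results and outline}

Throughout, $\Ab$ is a class of subsets of the unit cube closed under finite intersections. Section~\ref{sec:models} fixes the models and notation.

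Section~\ref{sec:oracle} treats a Poisson process of known intensity $\lambda$. Let $s_\lambda$ be the minimax risk for the set in symmetric difference, and $V_\lambda$ the minimax mean squared error for the volume. Theorem~\ref{thm:oracle} states that, with no other assumption on $\Ab$,
\begin{equation}\label{eq:intro1}
V_{2\lambda\lceil\log_2\lambda\rceil}\le \frac{5s_\lambda}{\lambda},\qquad\lambda\ge2 .
\end{equation}

Section~\ref{sec:data} contains the main result. It concerns $n$ independent uniform points, so that the number of points says nothing about the volume. If $\Ab$ has metric entropy $O(\eps^{-\gamma})$ with $\gamma>0$, and $v>0$ is fixed, Theorem~\ref{thm:main} gives an estimator with
\begin{equation}\label{eq:intro2}
\sup_{A\in\Ab,\ |A|\ge v}\E\big[(\hv-|A|)^2\big]\lesssim n^{-\frac{2+\gamma}{1+\gamma}}\log n .
\end{equation}
The error is thus smaller than $n^{-1/2}$ by a power of $n$, however large $\gamma$ is. The estimator has the form \eqref{eq:hull}, with the hull replaced by a random set that lies almost entirely inside $A$. Theorem~\ref{thm:inner} shows that the expected volume outside $A$ can be reduced to $\delta$ at the cost of a factor $\log(1/\delta)$ in the missing volume.

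Section~\ref{sec:lower} shows that \eqref{eq:intro2} is sharp. For every $\gamma>0$ we construct an intersection stable class of compact sets with entropy $O(\eps^{-\gamma})$ for which no estimator does better, even with known intensity. We also give a class with the same entropy bound, not intersection stable, for which the mean squared error is at least of order $n^{-2/(1+\gamma)}$. Section~\ref{sec:classes} applies the theory to concrete classes. Two routine proofs are in the Appendix.

Two limitations should be kept in mind. First, \eqref{eq:intro2} is optimal for the worst class with the given entropy bound; a particular class, a finite one for instance, may be easier. Second, our estimators come from the minimax theorem, and we make no claim about their computational cost.

\subsubsection{A planar example}

A compact set is \emph{orthoconvex} if it meets every line parallel to a coordinate axis in an interval, possibly empty. These sets satisfy the axiom of \citet{Baldin}. Almost surely no two sample points lie on such a line, so the sample is its own wrapping hull and \eqref{eq:hull} equals zero. Corollary~\ref{cor:per} shows that the area of an orthoconvex subset of the unit square, of area at least $1/4$, can nevertheless be estimated with error $(\log n/n)^{3/4}$. The exponent $3/4$ is optimal.

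\subsubsection{Why do intersections help?}

Suppose that a set $S$ is known to lie inside $A$. Then $|A|$ is found accurately by counting the few sample points outside $S$. An ordinary set estimator is useless for this purpose, since the part of it that lies outside $A$ is invisible to the count.

Now let $A$ be drawn from a prior, and draw $m-1$ \emph{decoys} independently from the same prior. Delete the sample points that fall outside some decoy. What remains is a sample from the intersection $B$ of all $m$ sets. Since $B$ belongs to the class, we can estimate it. The estimator cannot tell which of the $m$ sets is the true one, so only a fraction $1/m$ of its error falls where the true set alone is absent. We know the decoys, and can cut away the rest of the excess. Repeating this step, with the posterior in place of the prior, reduces the volume outside $A$ geometrically.

\subsection{Relationship to earlier work}

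The hull method was put on an axiomatic footing by \citet{LM22,LM26}, whose variance formula again involves the expected missing mass of the hull. \citet{CDH} give general leave-one-out bounds for estimators of the size of a set, with applications to convex hulls and to partial orders. These results do not give a fast rate when the hull is a null set. We know of no earlier bound that improves on the plug-in rate using only intersection stability and metric entropy.

In learning theory the wrapping hull is the closure algorithm. One-sided learning from positive examples goes back to \citet{Nat}; see \citet{BMMZ} for recent work. That theory is distribution-free and rests on a finite VC dimension. The classes of Section~\ref{sec:classes} have infinite VC dimension.

Several ingredients are borrowed. Correcting a set estimator by a count on a second sample is due to \citet{Gayraud}; see also \citet{APR}. Lemma~\ref{lem:decoy} is the leave-one-out argument of \citet{Efron} and \citet{HLW}, applied to sets instead of sample points. The iteration is in the spirit of boosting \citep{Schapire}, and the potential $\sqrt{p(1-p)}$ was used for decision trees by \citet{KM}. The layered class in Section~\ref{sec:lower} is reminiscent of the semilattices of \citet{Lawson}.

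\section{The models and two basic tools}\label{sec:models}

Let $\Eb=[0,1]^d$ and write $|\cdot|$ for Lebesgue measure. All sets are Borel. Estimators may be randomised, and set estimators are jointly measurable in the data and the point of $\Eb$.

\begin{assumption}\label{ass}
$\Ab$ is a class of subsets of $\Eb$ with $A\cap B\in\Ab$ for all $A,B\in\Ab$.
\end{assumption}

For $0<v\le1$ put $\Ab_v=\{A\in\Ab:|A|\ge v\}$. In the \emph{Poisson model} we observe a Poisson point process (PPP) of known intensity $\lambda$ on $A$, and we set
\[
s_\lambda(\Ab)=\inf_{G}\sup_{A\in\Ab}\E|G\triangle A|,\qquad
V_\lambda(\Ab)=\inf_{\hv}\sup_{A\in\Ab}\E\big[(\hv-|A|)^2\big].
\]
By thinning, both are non-increasing in $\lambda$. In the \emph{uniform model} we observe $n$ independent uniform points on $A$, and $R_n(\Ab_v)$ is the minimax mean squared error for the volume. A Poisson variable with mean at least $2n$ is below $n$ with probability at most $e^{-n/4}$. Since volume estimators can be truncated to $[0,1]$,
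\begin{equation}\label{eq:transfer}
R_n(\Ab_v)\ge V_{2n/v}(\Ab_v)-e^{-n/4}.
\end{equation}

An $\eps$-net is a family of sets, not necessarily in $\Ab$, such that every $A\in\Ab$ satisfies $|A\triangle G|\le\eps$ for some member $G$. Let $N(\eps)$ be the least size of an $\eps$-net, and define
\[
H(\eps)=\log\big(2N(\eps)\big),\qquad
\eps_n=\inf_{0<\eps\le1}\Big\{\eps+\frac1n\int_\eps^1H(u)\,\frac{du}{u}\Big\}.
\]
We call $\Ab$ totally bounded if $H$ is finite. Since $H\ge\log2$, we have $\eps_n\ge1/(3n)$. Also $\eps_{n'}\le(n/n')\eps_n$ for $n'\le n$, and by monotonicity
\begin{equation}\label{eq:dyadic}
H(u)\log 2\le\int_{u/2}^{u}H(t)\,\frac{dt}{t}.
\end{equation}
If $H(\eps)\lesssim\eps^{-\gamma}$ on $(0,1]$ with $\gamma>0$, then $\eps_n\lesssim n^{-1/(1+\gamma)}$. Here $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ an inequality in both directions.

\begin{lemma}[Decoy lemma]\label{lem:decoy}
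Let $A_1,\dots,A_m,G$ be random sets whose joint law is invariant under permutations of $A_1,\dots,A_m$. Put $D=A_2\cap\dots\cap A_m$, with $D=\Eb$ if $m=1$, and $B=A_1\cap D$. Then
\[
\E|(G\cap D)\setminus A_1|\le\frac1m\,\E|G\setminus B|.
\]
\end{lemma}

\begin{proof}
The sets $W_i=(\bigcap_{j\ne i}A_j)\setminus A_i$ are pairwise disjoint and lie outside $B$. The numbers $\E|G\cap W_i|$ are all equal, and $G\cap W_1=(G\cap D)\setminus A_1$.
\end{proof}

The second tool is a standard estimator over a net, localised to a window $U$. Its proof, which does not use Assumption~\ref{ass}, is in the Appendix.

\begin{lemma}\label{lem:net}
Let $\Ab$ be totally bounded, $U\subseteq\Eb$ with $|U|=M>0$, $\eta>0$, $0<\beta\le1$ and $k\ge1$. There is a set estimator $G=G(Y_1,\dots,Y_k)\subseteq U$ with the following property. If $B\in\Ab$, $|B\cap U|\ge\beta M$, and $Y_1,\dots,Y_k$ are independent and uniform on $B\cap U$, then
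\[
\E|G\triangle(B\cap U)|\le\frac{16M}{\beta}\Big(\eta+\frac{H(\eta M)}{k}\Big).
\]
\end{lemma}

\section{The oracle case of a known intensity}\label{sec:oracle}

When the intensity is known, any set estimator can be converted into a volume estimator.

\begin{theorem}\label{thm:oracle}
Let $\Ab$ satisfy Assumption~\ref{ass}. For $\lambda\ge2$ and $J=\lceil\log_2\lambda\rceil$,
\[
V_{2J\lambda}(\Ab)\le 5\,s_\lambda(\Ab)/\lambda .
\]
In particular, $s_\lambda(\Ab)\lesssim\lambda^{-\alpha}$ implies $V_\lambda(\Ab)\lesssim(\log\lambda/\lambda)^{1+\alpha}$.
\end{theorem}

\begin{proof}
Fix $s>s_\lambda(\Ab)$ and a set estimator for intensity $\lambda$ with risk at most $s$ on $\Ab$. First let $A$ be drawn from a finitely supported prior on $\Ab$. Split the observed process at random into processes $\Nc_1,\dots,\Nc_J$ of intensity $\lambda$ and $\Nc'$ of intensity $J\lambda$. They are independent given $A$.

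Put $S_0=\Eb$. At stage $j=1,\dots,J$, let $m=2^{j-1}$ and $A_1=A$. Let $\F_{j-1}$ be generated by everything observed or drawn at earlier stages. Draw $A_2,\dots,A_m$ independently from the conditional law of $A$ given $\F_{j-1}$, and define $D$ and $B$ as in Lemma~\ref{lem:decoy}. The restriction of $\Nc_j$ to $D$ is a PPP on $B\in\Ab$. Apply the set estimator to it, call the result $G$, and put
\[
S_j=S_{j-1}\cap D\cap G .
\]
Given $\F_{j-1}$, the sets $A_1,\dots,A_m$ are independent and identically distributed. Given these sets too, the law of $G$ depends only on $B$. Lemma~\ref{lem:decoy} therefore gives
\[
\E|S_j\setminus A|\le 2^{1-j}s .
\]
The part of $A$ lost at stage $j$ is contained in $(S_{j-1}\setminus D)\cup(B\setminus G)$. Each pair $(S_{j-1},A_i)$ has the law of $(S_{j-1},A)$, so the expected loss is at most
\[
(m-1)\,\E|S_{j-1}\setminus A|+s\le3s .
\]
Thus $S=S_J$ satisfies $\E|S\setminus A|\le2s/\lambda$ and $\E|A\setminus S|\le3Js$.

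Given $S$ and $A$, the estimator $|S|+\Nc'(\Eb\setminus S)/(J\lambda)$ has bias $|S\setminus A|\le1$ and variance $|A\setminus S|/(J\lambda)$. Its Bayes risk is therefore at most $5s/\lambda$.

By the minimax theorem for a finite parameter set, every finite subfamily of $\Ab$ has minimax risk at most $5s/\lambda$. We may use non-randomised estimators with values in $[0,1]$, since the loss is convex. These form a weakly compact subset of $L^2(\P_\Eb)$, where $\P_\Eb$ is the law of the PPP of intensity $2J\lambda$ on $\Eb$. The law under $A$ has a bounded density with respect to $\P_\Eb$. Hence the risk at $A$ is convex and continuous in the estimator, and its sublevel sets are weakly closed. The finite intersection property gives one estimator with risk at most $5s/\lambda$ on all of $\Ab$. Finally let $s\downarrow s_\lambda(\Ab)$.
\end{proof}

\section{A data-driven estimator in the uniform model}\label{sec:data}

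The construction above needs the intensity, and it spends the same share of the data everywhere at every stage. In this section we remove both features. The substitute for the wrapping hull is given by the following theorem.

\begin{theorem}[Estimation from inside]\label{thm:inner}
Let $\Ab$ be totally bounded and satisfy Assumption~\ref{ass}. Let $n\ge1$, $0<v\le1$ and $0<\delta\le1/2$. In the uniform model there is a set estimator $\widehat S$ such that, for all $A\in\Ab_v$,
\[
\E|\widehat S\setminus A|\le\delta,\qquad
\E|A\setminus\widehat S|\le C_v\,\eps_n\log(1/\delta),
\]
where $C_v$ depends only on $v$.
\end{theorem}

The proof occupies Sections~\ref{sec:step} and~\ref{sec:constr}. We first derive the volume estimator. Fix an integer $r\ge1$ and take $r+1$ disjoint blocks of $n'=\lfloor n/(r+1)\rfloor$ sample points. Apply Theorem~\ref{thm:inner} with $\delta=n^{-2}$ to each of the first $r$ blocks, using independent randomisations, and let $S$ be the union of the $r$ sets obtained. Let $n_\circ$ be the number of points of the last block that fall in $S$. Define
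\begin{equation}\label{eq:est}
\hv=\min\Big\{1,\ \frac{n'+1}{n_\circ+1}\,|S|\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Ab$ be totally bounded and satisfy Assumption~\ref{ass}, and let $0<v\le1$. For $n\ge r+1$,
\[
\sup_{A\in\Ab_v}\E\big[(\hv-|A|)^2\big]\le C_{v,r}\Big(\frac{\eps_n\log n}{n}+(\eps_n\log n)^r\Big),
\]
where $C_{v,r}$ depends only on $v$ and $r$. In particular, if $H(\eps)\lesssim\eps^{-\gamma}$ with $\gamma>0$, any choice $r>2+\gamma$ gives
\[
R_n(\Ab_v)\lesssim n^{-\frac{2+\gamma}{1+\gamma}}\log n .
\]
\end{theorem}

\begin{proof}
For any random set $S$ independent of the last block, a binomial calculation given in the Appendix shows that
\begin{equation}\label{eq:binom}
\E\big[(\hv-|A|)^2\big]\le\frac{16\,\E|A\setminus S|}{n'}+16\,\E|S\setminus A|+\P\big(|A\setminus S|>|A|/2\big).
\end{equation}
Put $b=2C_v\eps_{n'}\log n\lesssim\eps_n\log n$. Then $\E|A\setminus S|\le b$ and $\E|S\setminus A|\le rn^{-2}\le3r\eps_n/n$. On the last event in \eqref{eq:binom}, each of the $r$ independent sets misses more than half of $A$. By Markov's inequality this has probability at most $(2b/v)^r$.
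\end{proof}

\begin{remark}
Condition on the number of points to apply the theorem to a PPP of unknown intensity $\lambda$. Under the polynomial entropy bound, the risk on $\Ab_v$ is then $O(\lambda^{-(2+\gamma)/(1+\gamma)}\log\lambda)$.
\end{remark}

\subsection{One step of refinement}\label{sec:step}

Until the end of Section~\ref{sec:data}, implicit constants depend only on $v$. Put
\[
a=24^{-2},\qquad\beta=a^2v,\qquad\eta=a^2\beta/32,\qquad k(M)=\lceil H(\eta M)/\eta\rceil ,
\]
and $\psi(p)=\sqrt{p(1-p)}$. The next lemma says that about $H(\eta M)$ sample points reduce the uncertainty in a window of volume $M$ by a constant factor, no matter how small it already is.

\begin{lemma}\label{lem:step}
Let $A$ be drawn from a finitely supported prior on $\Ab$. Let $|U|=M>0$ and $0<q\le 1$, and suppose $\P(x\notin A)\le q$ for all $x\in U$. Put $k=k(M)$. Observe a PPP on $A\cap U$ whose intensity $\mu_A$ may depend on $A$ and satisfies
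\[
\frac{k}{aM}\le\mu_A\le\frac{k}{avM}.
\]
Let $p'(x)$ be the posterior probability that $x\notin A$. Then
\[
\E\int_U\psi(p')\le\tfrac16\sqrt q\,M .
\]
\end{lemma}

\begin{proof}
Let $m=\lceil a/q\rceil$ and $A_1=A$. Draw $A_2,\dots,A_m$ independently from the prior, and define $D$ and $B$ as in Lemma~\ref{lem:decoy}. Let $N_B$ be the number of observed points in $D$. Given $A_1,\dots,A_m$, it is Poisson with mean $\mu_A|B\cap U|$. If $|B\cap U|>0$, these points, in random order, can be realised as the first $N_B$ terms of a sequence $Y_1,Y_2,\dots$ of independent uniform points on $B\cap U$, independent of $N_B$. Let $G=G(Y_1,\dots,Y_k)$ be the estimator of Lemma~\ref{lem:net}, and put
\[
T=G\cap D\quad\text{if }N_B\ge k,\qquad T=\varnothing\quad\text{otherwise}.
\]
The set $T$ is computed from the data and independent randomness. The conditional law of $G$ depends only on $B$, and not on $\mu_A$.

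Let $\Gamma=\{|B\cap U|\ge\beta M\}$. Since $B\in\Ab$, Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:G}
\E\big[|G\triangle(B\cap U)|\,\mathbf 1_\Gamma\big]\le32\eta M/\beta=a^2M .
\end{equation}

\emph{The part of $T$ outside $A$.} Apply Lemma~\ref{lem:decoy} to the set that equals $G$ on $\Gamma$ and is empty otherwise. This gives $\E[|T\setminus A|\mathbf 1_\Gamma]\le a^2M/m\le aqM$. Off $\Gamma$, the conditional mean of $N_B$ is at most $ak$, so $T$ is non-empty with conditional probability at most $a$. This case contributes at most $a\,\E|U\setminus A|\le aqM$. Hence
\begin{equation}\label{eq:FP}
\E\int_Tp'=\E|T\setminus A|\le2aqM .
\end{equation}

\emph{The part of $A\cap U$ outside $T$.} It is contained in $(U\setminus D)\cup((B\cap U)\setminus T)$. We have $\E|U\setminus D|\le(m-1)qM\le aM$. If $|B\cap U|<2aM$, the second set has volume at most $2aM$. Otherwise $\Gamma$ holds and $N_B$ has conditional mean at least $2k$. By Chebyshev's inequality, $N_B<k$ then has conditional probability at most $2/k\le a^2$. Together with \eqref{eq:G} this gives
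\begin{equation}\label{eq:FN}
\E\int_{U\setminus T}(1-p')=\E|(A\cap U)\setminus T|\le(a+2a+a^2+a^2)M\le4aM .
\end{equation}

Finally, $\E\int_Up'\le qM$. The Cauchy--Schwarz inequality on $T$ and on $U\setminus T$, with \eqref{eq:FP} and \eqref{eq:FN}, yields
\[
\E\int_U\psi(p')\le\sqrt{2aqM\cdot M}+\sqrt{qM\cdot4aM}\le4\sqrt{aq}\,M=\tfrac16\sqrt q\,M .\qedhere
\]
\end{proof}

\subsection{Construction of the inner estimator}\label{sec:constr}

We prove Theorem~\ref{thm:inner}. We may assume $n\ge2$, since for $n=1$ the empty set will do. In Steps~1--5, $A$ is drawn from a prior on a finite family $\Ab^0\subseteq\Ab_v$. Every set we construct is a union of atoms of the finite algebra generated by $\Ab^0$; atoms of volume zero are ignored. Step~6 removes the prior.

\medskip\noindent\emph{Step 1: a pilot set and a reserve of points.}
Let $n_1=\lfloor n/2\rfloor$. Let $p_0(x)$ be the posterior probability that $x\notin A$ given the first $n_1$ points, and put $S_0=\{p_0\le1/2\}$. This set minimises the Bayes risk for the loss $|S\triangle A|$. Apply Lemma~\ref{lem:net} with window $\Eb$, with $v$ in place of $\beta$, and with an arbitrary net radius $u$. By \eqref{eq:dyadic},
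\begin{equation}\label{eq:pilot}
\E|S_0\triangle A|\le\min\Big\{1,\ \frac{16}{v}\inf_{u>0}\Big(u+\frac{H(u)}{n_1}\Big)\Big\}\lesssim\eps_n .
\end{equation}

Put $\lambda=n_1/2$. Suppose for now that a further Poisson number of sample points, with mean $\lambda$, is available, and give them independent uniform marks in $[0,1]$. Given $A$, they form a PPP on $A\times[0,1]$ of intensity $\lambda/|A|\in[\lambda,\lambda/v]$. We reveal this process gradually. A \emph{clock} $\tau(x)$, initially zero, records that the points at $x$ with marks up to $\tau(x)$ have been revealed.

\medskip\noindent\emph{Step 2: the procedure.}
For $0<M\le1$ define
\[
\theta(M)=\frac{k(M)}{a\lambda M},\qquad c(M)=M\min\{1,2\theta(M)\}.
\]
After $t$ moves we have revealed information $\F_t$, a function $p_t(x)=\P(x\notin A\mid\F_t)$, and a set $S_t$ on which $p_t\le1/2$ and $\tau\le1/2$. Put
\[
\Psi_t=\int_{S_t}\psi(p_t).
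\]
If $\Psi_t\le\delta/4$, stop and output $S=S_t$. Otherwise consider the \emph{levels}
\[
U_j=\{x\in S_t:\ q_j/4<p_t(x)\le q_j\},\qquad q_j=\tfrac12\,4^{-j},\quad M_j=|U_j|,\quad j\ge0 .
\]
At least one, and only finitely many, have positive volume. Among these, choose one that maximises $\sqrt{q_j}\,M_j/c(M_j)$. Write $U,q,M$ for the chosen level, and call $c_t=c(M)$ the cost of the move. There are two kinds of move.
\begin{itemize}
\item If $\theta(M)>1/2$, remove $U$ from $S_t$.
\item If $\theta(M)\le1/2$, reveal the positions of the points with $x\in U$ and mark in $(\tau(x),\tau(x)+\theta(M)]$. Advance the clock on $U$ by $\theta(M)$ and compute $p_{t+1}$. Then remove from $S_t$ all $x$ with $p_{t+1}(x)>1/2$ or $\tau(x)>1/2$.
\end{itemize}
The remaining set is $S_{t+1}$. No clock exceeds $1$. Each move removes an atom or advances the clock of an atom by at least $1/(a\lambda)$, so the number of moves is bounded by a deterministic constant. After stopping we freeze all quantities and put $c_t=0$.

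The region revealed in a move is selected from finitely many possibilities using $\F_t$, and is disjoint from the regions revealed before. Given $A$ and $\F_t$, the new points therefore form a PPP on $A\cap U$ of intensity $\theta(M)\lambda/|A|$. This intensity lies in the range required by Lemma~\ref{lem:step}.

\medskip\noindent\emph{Step 3: the gain from one move.}
On $U$ we have $\psi(p_t)\ge\sqrt{q/8}\ge\sqrt q/3$. A move of the first kind thus lowers the potential by at least $\sqrt qM/3$. For a move of the second kind, apply Lemma~\ref{lem:step} on $U$, with the conditional law of $A$ given $\F_t$ as prior. On $S_t\setminus U$, use that $p_t(x)$ is a martingale and $\psi$ is concave. Removing points can only lower the potential. In both cases
\begin{equation}\label{eq:drift}
\E[\Psi_{t+1}\mid\F_t]\le\Psi_t-\tfrac16\sqrt q\,M .
\end{equation}

We compare this gain with the cost. Put
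\[
\Sigma=\sum_{i\ge0}\ \sup_{2^{-i-1}<M'\le2^{-i}}c(M'),\qquad\rho=\frac{\sqrt q\,M}{c_t}.
\]
Group the levels of positive volume according to the interval $(2^{-i-1},2^{-i}]$ that contains $M_j$. Let $j(i)$ be the smallest index in a non-empty group $i$. Since $\sqrt{q_j}$ halves with each increase of $j$,
\[
\sum_{j\text{ in group }i}\sqrt{q_j}\,M_j\le2^{-i}\cdot2\sqrt{q_{j(i)}}\le4\sqrt{q_{j(i)}}\,M_{j(i)}\le4\rho\,c(M_{j(i)}).
\]
The last inequality holds by the choice of $U$. Summing over $i$ gives $\Psi_t\le4\rho\Sigma$. So \eqref{eq:drift} implies
\begin{equation}\label{eq:drift2}
\E[\Psi_{t+1}\mid\F_t]\le\Psi_t\Big(1-\frac{c_t}{24\Sigma}\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the total cost.}
Before stopping, $\Psi_t\ge\frac12(\Psi_t+\delta/4)$. By Jensen's inequality and \eqref{eq:drift2},
\[
\E\big[\log(\Psi_{t+1}+\delta/4)\mid\F_t\big]\le\log(\Psi_t+\delta/4)-\frac{c_t}{48\Sigma}.
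\]
This also holds trivially after stopping. Since $0\le\Psi_t\le1$, summation gives
\begin{equation}\label{eq:cost}
\E\sum_tc_t\le48\,\Sigma\log(1+4/\delta).
\end{equation}

To bound $\Sigma$, put $u_i=\eta2^{-i-1}$. The $i$th term of $\Sigma$ is at most $2^{-i}$, and is also $\lesssim H(u_i)/n$. Fix $0<\eps\le1$. The terms with $u_i<2\eps$ add up to at most $8\eps/\eta$. By \eqref{eq:dyadic}, the others add up to $\lesssim n^{-1}\int_\eps^1H(u)\,du/u$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma\lesssim\eps_n .
\end{equation}

\medskip\noindent\emph{Step 5: the two errors.}
We have $p\le\psi(p)$ for $p\le1/2$. Since the final potential is at most $\delta/4$, it follows that $\E|S\setminus A|\le\delta/4$.

A point of $S_0$ can be removed for three reasons.
\begin{enumerate}
\item It lies in a level removed by a move of the first kind. The volume removed equals the cost of that move.
\item Its clock exceeds $1/2$. The volume of all such points is at most $2\int\tau$, with $\tau$ the final clock. This is the total cost of the moves of the second kind.
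\item It lies in the set $K_t$ removed at time $t$ because $p_t>1/2$. This set is $\F_t$-measurable, so
\[
\E|K_t\cap A|=\E\int_{K_t}(1-p_t)\le\E\int_{K_t}p_t=\E|K_t\setminus A| .
\]
The $K_t$ are disjoint subsets of $S_0$, so these terms sum to at most $\E|S_0\setminus A|$.
\end{enumerate}
By \eqref{eq:pilot}, \eqref{eq:cost} and \eqref{eq:Sigma},
\[
\E|A\setminus S|\le\E|S_0\triangle A|+\E\sum_tc_t\lesssim\eps_n\log(1/\delta).
\]

We take the reserve from the second block of $n_1$ sample points. If the Poisson number in Step~1 exceeds $n_1$, we output $\varnothing$. This does not increase $|S\setminus A|$, and it has probability at most $2/n_1\lesssim\eps_n$. Thus for every finite $\Ab^0$ and every prior on it, there is an estimator in the uniform model with
\begin{equation}\label{eq:bayes}
\E|S\setminus A|\le\delta/4,\qquad\E|A\setminus S|\le b:=C\eps_n\log(1/\delta),
\end{equation}
where $C$ depends only on $v$.

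\medskip\noindent\emph{Step 6: removing the prior.}
Consider the loss
\[
L(S,A)=\frac{4|S\setminus A|}{\delta}+\frac{|A\setminus S|}{b}.
\]
It is bounded by $\Lambda=4/\delta+1/b$ and is $\Lambda$-Lipschitz in $A$. Choose $\zeta>0$ with $\Lambda\zeta(1+n/v)\le1$. Let $\Ab^0\subseteq\Ab_v$ be a finite family that comes within $\zeta$ of every member of $\Ab_v$.

The risk vectors of randomised estimators form a convex subset of $\R^{\Ab^0}$. If this set missed the open orthant $\{x:x_A<3\text{ for all }A\}$, a separating hyperplane would give a prior with Bayes risk at least $3$. But by \eqref{eq:bayes} every Bayes risk is at most $2$. So some estimator $\widehat S$ has risk below $3$ on $\Ab^0$.

If $A,A'\in\Ab_v$ and $|A\triangle A'|\le\zeta$, the laws of the two samples are within $n\zeta/v$ in total variation. Hence $\E L(\widehat S,A)\le4$ for all $A\in\Ab_v$. This proves Theorem~\ref{thm:inner}.\qed

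\section{Minimax lower bounds}\label{sec:lower}

We use Le Cam's two-prior bound in the following form. Suppose that the volume is constant under each of two priors, that the two values differ by $\Delta$, and that the two mixture laws of the data are within $1/2$ in total variation. Then the minimax mean squared error is at least $\Delta^2/16$.

We work with $d=1$; taking products with $[0,1]^{d-1}$ gives the same results in every dimension. By successive subdivision, an interval contains any finite number of open subsets with prescribed relative volumes that are independent events under the uniform law on that interval. We call such sets \emph{independent}.

\subsection{The logarithm is necessary}

\begin{theorem}\label{thm:log}
For every $\gamma>0$ there is a class $\Ab$ of compact sets, closed under arbitrary intersections and containing $\varnothing$ and $\Eb$, such that $H(\eps)\lesssim\eps^{-\gamma}$ and, for all large $\lambda$ and $n$,
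\[
V_\lambda(\Ab_{1/2})\gtrsim\lambda^{-\frac{2+\gamma}{1+\gamma}}\log\lambda,\qquad
R_n(\Ab_{1/2})\asymp n^{-\frac{2+\gamma}{1+\gamma}}\log n .
\]
\end{theorem}

The sets in this class have holes spread over logarithmically many layers. Every layer contributes equally to the uncertainty in the volume. Yet any union of holes leaves all but a few layers nearly full or nearly empty, which keeps the entropy small.

\begin{proof}
\emph{The class.} For $r\ge r_0$ put
\[
k_r=16^r,\qquad\mu_r=k_r^{-1/\gamma},\qquad\Delta_r=\tfrac14(rk_r)^{-1/2},
\]
where $r_0\ge1$ is so large that $\sum_{r\ge r_0}r\mu_r\le1/2$. Choose disjoint open intervals $I_{r,j}\subseteq[0,1]$ of length $\mu_r$, for $1\le j\le r$. We call them the layers of block $r$.

Fix a block and drop the index $r$. For $1\le j\le r$ and $\sigma\in\{0,1\}$ put
\[
\ell_j=8k4^{-j},\qquad q_{j,\sigma}=4^{-j}+\sigma\Delta\in\big[4^{-j},\tfrac54\,4^{-j}\big].
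\]
In $I_j$ choose independent sets $F_{j,\sigma,w}$ of relative volume $q_{j,\sigma}$, indexed by $\sigma\in\{0,1\}$ and $w\in\{0,1\}^{\ell_j}$. For $\omega\in\{0,1\}^{\ell_1}$ let $\omega^{(j)}$ be its prefix of length $\ell_j$, and define the \emph{hole}
\[
F_{\sigma,\omega}=\bigcup_{j=1}^rF_{j,\sigma,\omega^{(j)}} .
\]
Let $\Ab$ consist of $\varnothing$ and the complements of all unions of holes, taken from any blocks. Its members are compact, it contains $\Eb$, and it is closed under arbitrary intersections. Its non-empty members have volume at least $1/2$.

\medskip\noindent\emph{The entropy.} Consider a union $F$ of holes of one block. Let $m_j$ be the number of distinct pairs $(\sigma,\omega^{(j)})$ that occur in it, and put $t_j=m_j4^{-j}$. The prefixes get shorter as $j$ grows, so $m_{j+1}\le m_j$ and $t_{j+1}\le t_j/4$. By independence and the union bound,
\[
|I_j\setminus F|\le\mu e^{-t_j},\qquad|I_j\cap F|\le2\mu t_j .
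\]
For $T\ge1$ let $J$ be the first index with $t_J\le T$, with $J=r+1$ if there is none. Filling the layers $j<J$ completely changes $F$ by at most
\[
\mu\sum_{i\ge0}e^{-4^iT}\le2\mu e^{-T}.
\]
On the layers $j\ge J$, the set $F$ is determined by at most $T4^J$ pairs $(\sigma,\omega^{(J)})$. These can be chosen in at most $(2^{\ell_J+1}+1)^{T4^J}\le e^{8kT}$ ways. So the block has a \emph{fine} net of radius $2\mu e^{-T}$ and size at most $(r+1)e^{8kT}$. If instead we take $T=1$ and leave the layers $j\ge J$ empty, we get a \emph{coarse} net of radius $4\mu$ and size $r+1$.

Let $0<\eps<1$, and treat the blocks in three groups.
\begin{itemize}
\item If $\mu_r\ge\eps$, use the fine net with $T=1+2\log(\mu_r/\eps)$. The errors sum to at most $\sum\eps^2/\mu_r\lesssim\eps$. The logarithms of the sizes sum to $\lesssim\sum\mu_r^{-\gamma}(1+\log(\mu_r/\eps))\lesssim\eps^{-\gamma}$.
\item If $\eps^2\le\mu_r<\eps$, use the coarse net. The errors sum to $\lesssim\eps$, and the logarithms of the sizes to $\lesssim\log^2(2/\eps)$.
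\item Ignore the remaining blocks. Their total volume is $\lesssim\eps^2\log(2/\eps)\lesssim\eps$.
\end{itemize}
This proves $H(\eps)\lesssim\eps^{-\gamma}$.

\medskip\noindent\emph{The risk.} The numbers $\lambda_r=k_r/\mu_r$ grow geometrically and $V_\lambda$ is monotone, so it suffices to treat $\lambda=\lambda_r$. Then $\mu=\lambda^{-1/(1+\gamma)}$ and $r\asymp\log\lambda$. Under prior $\sigma$, let $A=\Eb\setminus F_{\sigma,\omega}$, with $\omega$ uniform in block $r$. The volume does not depend on $\omega$, and its two values differ by $r\mu\Delta$.

Let $P_{\sigma,\omega}$ be the law of the data and $\overline P_\sigma$ its average over $\omega$. Let $Q_\sigma$ be the law of the PPP whose intensity $g_\sigma$ equals $\lambda(1-q_{j,\sigma})$ on $I_j$ and $\lambda$ elsewhere. For PPPs with intensities $f,f'$ and a reference intensity $g>0$, the product of the two likelihood ratios has reference expectation $\exp\int(f-g)(f'-g)/g$. In our case, layer $j$ contributes $kq_{j,\sigma}$ to this integral if the two prefixes agree. If they differ it contributes zero, by independence. Thus
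\[
\E_{Q_\sigma}\Big[\frac{dP_{\sigma,\omega}}{dQ_\sigma}\frac{dP_{\sigma,\omega'}}{dQ_\sigma}\Big]
=\exp\Big(k\sum_{j:\ \omega^{(j)}=\omega'^{(j)}}q_{j,\sigma}\Big).
\]
If $J$ is the first index at which the prefixes agree, the exponent is at most $2k4^{-J}$. For independent uniform $\omega,\omega'$, this event has probability at most $2^{-\ell_J}$. Since $k4^{-J}\ge4^r$,
\[
\chi^2(\overline P_\sigma,Q_\sigma)\le\sum_{J=1}^r\exp\big((2-8\log2)k4^{-J}\big)\le re^{-3\cdot4^r}\longrightarrow0 .
\]
Moreover,
\[
\mathrm{KL}(Q_1,Q_0)\le\int\frac{(g_1-g_0)^2}{g_0}\le\frac43\,rk\Delta^2=\frac1{12}.
\]
By Pinsker's inequality, $\overline P_0$ and $\overline P_1$ are within $1/2$ in total variation for large $r$. Therefore
\[
V_\lambda(\Ab_{1/2})\ge\frac{(r\mu\Delta)^2}{16}=\frac{r\mu}{256\lambda}\asymp\lambda^{-\frac{2+\gamma}{1+\gamma}}\log\lambda .
\]
The claim for $R_n$ follows from \eqref{eq:transfer} and Theorem~\ref{thm:main}.
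\end{proof}

\begin{remark}
The logarithm separates metric entropy from entropy with bracketing. Suppose that $\Ab$ is closed under arbitrary intersections and is covered by $N_{[\,]}(\eps)$ brackets $[G^-,G^+]$ with $|G^+\setminus G^-|\le\eps$. If the wrapping hull lies in such a bracket, then $A\setminus G^+$ contains no sample point. The usual union bound (cf.\ \citealp{Baldin}) gives $\P(|A\setminus\widehat A|>\eps+t)\le N_{[\,]}(\eps)e^{-nt}$. When the hull is measurable and $\log N_{[\,]}(\eps)\lesssim\eps^{-\gamma}$, inequality \eqref{eq:binom} with $S=\widehat A$ yields the rate without the logarithm.
\end{remark}

\subsection{The axiom cannot be dropped}

\begin{proposition}\label{prop:axiom}
For every $\gamma>0$ there is a class $\mathbf B$ of compact sets of volume at least $1/2$, with $H(\eps)\lesssim\eps^{-\gamma}$, such that $R_n(\mathbf B)\gtrsim n^{-2/(1+\gamma)}$.
\end{proposition}

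\begin{proof}
For $r\ge1$ put $\mu_r=2^{-r}$, and choose $N_r=\lceil\exp(4\mu_r^{-\gamma})\rceil$ independent open sets $F_{r,i}\subseteq[0,1]$ of volume $\mu_r$. Let $\mathbf B$ consist of $\Eb$ and all sets $\Eb\setminus F_{r,i}$. Then $N(\eps)\le1+\sum_{\mu_r>\eps}N_r$, which gives the entropy bound.

Let $r$ be the least index with $n\mu_r\le\mu_r^{-\gamma}$, so that $\mu_r\asymp n^{-1/(1+\gamma)}$. Compare $A=\Eb$ with $A=\Eb\setminus F_{r,i}$ for a uniform index $i$. By independence, the $\chi^2$-divergence of the mixture from the law under $\Eb$ is
\[
\frac{(1-\mu_r)^{-n}-1}{N_r}\le\exp\big(2n\mu_r-4\mu_r^{-\gamma}\big)\le e^{-2}.
\]
The volumes differ by $\mu_r$, and the two-prior bound applies.
\end{proof}

For this class the volume cannot be estimated faster than the rate $n^{-1/(1+\gamma)}$ that Lemma~\ref{lem:net} gives for the set itself.

\section{Classes of sets with a degenerate wrapping hull}\label{sec:classes}

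To apply Theorem~\ref{thm:main} one needs only an entropy bound. Throughout this section $0<v\le1/4$ is fixed, and constants may depend on $d$, $v$ and the class. The lower bounds come from the classical hypercube argument.

\begin{lemma}\label{lem:cube}
Let $A_0,Q_1,\dots,Q_k$ be disjoint up to null sets, with $|A_0|\ge v$ and $|Q_i|=w\le1/n$. If $A_0\cup\bigcup_{i\in I}Q_i\in\Ab$ for every $I\subseteq\{1,\dots,k\}$, then $R_n(\Ab_v)\ge c_vkw^2-e^{-n/4}$, where $c_v>0$ depends only on $v$.
\end{lemma}

\begin{proof}
Take the Poisson model with $\lambda=2n/v$ and a uniformly random $I$. The indicators of $i\in I$ are independent under the posterior. Each $Q_i$ is empty with probability at least $1/2$. In that case the posterior probability of $i\in I$ is $1/(1+e^{\lambda w})$, where $\lambda w\le2/v$. So the expected posterior variance of $|A|$ is at least $c_vkw^2$. Now use \eqref{eq:transfer}.
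\end{proof}

\subsection{Orthoconvex and outward minimising sets}

Write $\Per$ for the perimeter in $\R^d$ in the sense of De Giorgi.

\begin{corollary}\label{cor:per}
Let $d\ge2$. If $\Ab$ satisfies Assumption~\ref{ass} and $\sup_{A\in\Ab}\Per(A)<\infty$, then
\[
R_n(\Ab_v)\lesssim(\log n/n)^{(d+1)/d}.
\]
This applies to the compact orthoconvex subsets of $\Eb$, for which also $R_n(\Ab_v)\gtrsim n^{-(d+1)/d}$.
\end{corollary}

\begin{proof}
Divide $\Eb$ into cubes of side $h$. Let $G$ be the union of the cubes at least half of whose volume lies in $A$. The Poincar\'e inequality in each cube gives $|G\triangle A|\lesssim h\Per(A)$. Also $|A\triangle(A+he_1)|\le h\Per(A)$. Hence $G\triangle(G+he_1)$ consists of $O(h^{1-d})$ grid cubes, out of at most $2h^{-d}$ possible ones, and it determines $G$. It follows that $H(\eps)\lesssim\eps^{1-d}\log(2/\eps)$ and $\eps_n\lesssim(\log n/n)^{1/d}$. Apply Theorem~\ref{thm:main} with $r=d+2$.

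The indicator of an orthoconvex set has variation at most $2$ along each line parallel to an axis, so its perimeter is at most $2d$. For the lower bound take $h=1/\lceil n^{1/d}\rceil$ and index the closed cubes by $\{1,\dots,1/h\}^d$. Let $A_0$ be the union of those whose indices sum to less than $\lceil d/(2h)\rceil$. Let the $Q_i$ be those whose indices sum to exactly this number. Then $|A_0|\to1/2$, $k\asymp h^{1-d}$ and $w=h^d$. Every union in Lemma~\ref{lem:cube} is a lower set for the coordinatewise order, hence orthoconvex. Finally $kw^2\asymp n^{-(d+1)/d}$.
\end{proof}

The upper bound also covers \emph{outward minimising} sets, a variational form of mean convexity. These are the sets $A\subseteq\Eb$ with $\Per(A)\le\Per(F)$ for every bounded $F\supseteq A$. Taking $F=\Eb$ gives $\Per(A)\le2d$. By submodularity of the perimeter, such a set satisfies $\Per(A\cap F)\le\Per(F)$ for every bounded $F$. If $A$ and $B$ are outward minimising and $F\supseteq A\cap B$ is bounded, then
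\[
\Per(A\cap B)=\Per(A\cap B\cap F)\le\Per(B\cap F)\le\Per(F).
\]
So Assumption~\ref{ass} holds.

\subsection{Sets with a superharmonic frontier}

Let $d\ge3$ and $\Omega=(-1,2)^{d-1}$. Let $\mathbf S$ be the class of sets
\[
A_f=\{(x,y)\in[0,1]^{d-1}\times[0,1]:\ y\le f(x)\},
\]
where $f:\Omega\to[0,1]$ is continuous and superharmonic. A concave frontier has a negative semidefinite Hessian; here only the trace of the Hessian has a sign. The minimum of two superharmonic functions is superharmonic, so Assumption~\ref{ass} holds.

The wrapping hull has volume zero. To see this, let $\Phi$ be the fundamental solution of $-\Delta$ in $\R^{d-1}$, shifted to be positive on $\Omega-\Omega$. For sample points $(x_i,y_i)$, the function $\min\{1,t\sum_i\Phi(x-x_i)\}$ is admissible and equals $1$ at every $x_i$. It tends to $0$ elsewhere as $t\downarrow0$. Nevertheless the volume can be estimated at the rate known for convex sets, up to a logarithm.

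\begin{corollary}\label{cor:super}
For $d\ge3$ and all large $n$,
\[
n^{-\frac{d+3}{d+1}}\lesssim R_n(\mathbf S_v)\lesssim n^{-\frac{d+3}{d+1}}\log n .
\]
\end{corollary}

\begin{proof}
The distribution $-\Delta f$ is a positive measure. Testing it against smooth cut-off functions shows that its mass on each compact subset of $\Omega$ is bounded uniformly in $f$. By the Riesz decomposition, the same is true of the $L^1$ norm of $\nabla f$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $[0,1]^{d-1}$. Then $(1-\Delta)(\chi f)$ is a signed measure with uniformly bounded total variation.

Finite measures embed continuously in the Besov space $B^0_{1,\infty}$, and $(1-\Delta)^{-1}$ maps that space boundedly into $B^2_{1,\infty}$. So the functions $\chi f$ form a bounded subset of $B^2_{1,\infty}$. On a ball in $\R^{d-1}$, such a set has $L^1$ metric entropy $O(\eps^{-(d-1)/2})$; see \citet[Section~3.3]{ET}. Since $|A_f\triangle A_g|$ is the $L^1$ distance between $f$ and $g$ on $[0,1]^{d-1}$, Theorem~\ref{thm:main} applies with $\gamma=(d-1)/2$.

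For the lower bound put $f_0(x)=3/4-|x|^2/(16d)$, so that $1/2\le f_0\le3/4$ on $\Omega$. Let $h=1/\lceil n^{1/(d+1)}\rceil$, and let $z_i$ run over the lower corners of the $h^{1-d}$ grid cubes of side $h$ in $[0,1]^{d-1}$. Fix a non-zero $\varphi\ge0$ in $C_c^\infty((0,1)^{d-1})$ with sufficiently small $C^2$ norm. Adding any subfamily of the bumps $h^2\varphi((x-z_i)/h)$ to $f_0$ gives an admissible function. Lemma~\ref{lem:cube} applies with $k=h^{1-d}$ and $w=h^{d+1}\int\varphi\asymp1/n$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:net}}

Let $\nu$ be the uniform law on $U$, let $P=\nu(\,\cdot\mid B)$, and let $P_k$ be the empirical law of $Y_1,\dots,Y_k$. Choose $\widehat G$ in a minimal $\eta M$-net to maximise $P_k(G)-\nu(G)/2$. The estimator is $\widehat G\cap U$.

Put $\phi(G)=P(G)-\nu(G)/2$ and $\rho(G)=\nu(G\triangle B)$. Then
\[
\phi(B)-\phi(G)=\Big(\frac1{\nu(B)}-\frac12\Big)\nu(B\setminus G)+\frac12\,\nu(G\setminus B)\in\Big[\frac{\rho(G)}2,\frac{\rho(G)}\beta\Big].
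\]
Fix $G^*$ in the net with $\rho(G^*)\le\eta$. For $G$ in the net put
\[
W_i=\mathbf 1_G(Y_i)-\mathbf 1_{G^*}(Y_i),\qquad Z_i(G)=W_i-\frac{\nu(G)-\nu(G^*)}2 .
\]
Then $\E Z_i(G)\le\eta/\beta-\rho(G)/2$ and $\E W_i^2\le(\rho(G)+\eta)/\beta$. Take $t=\beta/4$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\log\E e^{tZ_i(G)}\le t\,\E Z_i(G)+t^2\,\E W_i^2\le t\big(2\eta/\beta-\rho(G)/4\big).
\]
Since $\sum_iZ_i(\widehat G)\ge0$, summing over the net yields
\[
\E\exp\Big(kt\big(\rho(\widehat G)/4-2\eta/\beta\big)\Big)\le N(\eta M).
\]
By Jensen's inequality, $\E\rho(\widehat G)\le8\eta/\beta+16H(\eta M)/(\beta k)$.\qed

\subsection{Proof of inequality \eqref{eq:binom}}

Condition on $S$ and put $w=|A\cap S|/|A|$. If $w<1/2$, bound the loss by $1$. Suppose that $w\ge1/2$. The count $n_\circ$ is binomial with parameters $(n',w)$. Let $Z$ be binomial with parameters $(n'+2,w)$. From $(j+1)^{-2}\le2/((j+1)(j+2))$ we get, for every function $g\ge0$ on the integers,
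\[
\E\frac{g(n_\circ)}{(n_\circ+1)^2}\le\frac{2\,\E g(Z-2)}{(n'+1)(n'+2)w^2}.
\]
Put $X=(n'+1)/(n_\circ+1)$. Taking $g=1$ gives $\E X^2\le8$. For $g(j)=(w(n'+1)-j-1)^2$ we have
\[
\E g(Z-2)=(n'+2)w(1-w)+(1-w)^2\le(n'+2)(1-w),
\]
so $\E(wX-1)^2\le8(1-w)/n'$. Finally,
\[
X|S|-|A|=|A|(wX-1)+X|S\setminus A| .
\]
Its conditional second moment is at most $16|A\setminus S|/n'+16|S\setminus A|$, and truncation at $1$ does not increase the error.\qed

\end{document}
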